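# Global contractivity and uniform in time propagation of chaos for periodic Langevin dynamics at low friction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider second-order Langevin dynamics of McKean–Vlasov type on the flat torus, with small friction $\gamma$ and no external force. The interaction force is Lipschitz continuous and translation invariant, has zero spatial mean, and has size $\varepsilon$ in a Wiener norm. It need not be of gradient type or reciprocal, and it may depend on the velocity of the particle that exerts it. For $\varepsilon\le c\gamma^{1/6}$, with $c$ depending only on the dimension, we prove global contraction in $L^1$ Wasserstein distance at the optimal rate $\gamma$ and uniform in time propagation of chaos of order $N^{-1/2}$, with prefactors depending on $\gamma$. The interaction may thus be far stronger than the friction, and stronger than the scale $\gamma^{1/3}$ of weakly collisional Landau damping. We also show that the invariant measure is unique for $\varepsilon\le c\gamma^{1/7}$. A velocity-dependent example shows that the exponent $1/7$ is sharp in dimension $d\ge2$. The proofs combine phase mixing with a bound on the time-averaged Fisher information that does not depend on the force.

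*Mathematics Subject Classification:* 60H10, 60J60, 82C31, 35Q83.

## 1 Introduction

Let $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$. This paper concerns the long-time behaviour of the nonlinear diffusion on $\mathbb X=\mathbb T^d\times\mathbb R^d$ given by

$$
\begin{cases}
\mathrm d\bar X_t=\bar Y_t\,\mathrm dt,\\
\mathrm d\bar Y_t=(F_t(\bar X_t)-\gamma\bar Y_t)\,\mathrm dt+\sqrt{2\gamma}\,\mathrm dB_t,
\end{cases}
\qquad F_t(x)=\int_{\mathbb X}\tilde b(x-x',y')\,\bar\mu_t(\mathrm dx'\,\mathrm dy'). \tag{1.1}
$$

Here $\bar\mu_t=\mathrm{Law}(\bar X_t,\bar Y_t)$, $B$ is a standard Brownian motion, $\gamma>0$ is the *friction* and $\tilde b$ is the *interaction force*. The density of $\bar\mu_t$ solves the Vlasov–Fokker–Planck equation

$$
\partial_tf+y\cdot\nabla_xf+F_t\cdot\nabla_yf=\gamma\nabla_y\cdot(\nabla_yf+yf). \tag{1.2}
$$

We also study the mean-field particle system

$$
\begin{cases}
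\mathrm dX^i_t=Y^i_t\,\mathrm dt,\\
\mathrm dY^i_t=\big(N^{-1}\sum_{j=1}^N\tilde b(X^i_t-X^j_t,Y^j_t)-\gamma Y^i_t\big)\mathrm dt+\sqrt{2\gamma}\,\mathrm dB^i_t,
\end{cases}\qquad i=1,\dots,N. \tag{1.3}
$$

Our starting point is the work of Schuh [21]. For position-dependent forces on $\mathbb R^d$ that need not be gradients, she proves global contraction in Wasserstein distance and uniform in time propagation of chaos. Her proof builds on the coupling of Eberle, Guillin and Zimmer [7]; see [3, 13] for related results. The admissible interaction in [21] is at most a constant times $\gamma$. In her unconfined model, the same restriction applies to the perturbation of the linear attraction.

In a harmonic trap this order cannot be improved. Identify $\mathbb R^2$ with $\mathbb C$ and take the force $-x+i\varepsilon\,\mathbb E[\bar X_t]$. The mean position solves $\ddot m+\gamma\dot m+m=i\varepsilon m$, which has a periodic solution at $\varepsilon=\gamma$. We ask how large the interaction may be when there is no trap to resonate with.

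If the force derives from a symmetric potential, the free energy decreases, and convergence holds under conditions that do not involve the friction [24, 16, 14]. Non-reciprocal forces can supply energy to the system indefinitely, and they produce travelling and oscillating states [9, 1]. Kinetic equations with such forces are treated in [4, 11, 19]. As far as we know, all results that cover general forces and arbitrary initial laws require an interaction of order at most $\gamma$ as $\gamma\to0$.

On the torus there is a second stabilising mechanism. Free transport mixes phases, as in Landau damping [20], and together with weak noise it destroys spatial structure in time $\gamma^{-1/3}$ [23]. Bedrossian [2] and Chaturvedi, Luk and Nguyen [5] prove nonlinear Landau damping for Sobolev perturbations of the Maxwellian, and hence force fields, of size $O(\gamma^{1/3})$. For larger fields, echoes can be strongly amplified; see [18] for recent work on relaxation after such amplification.

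Our first main result is that for interactions of size $\varepsilon\le c\gamma^{1/6}$, in the sense of Assumption 1 below, and for small $\gamma$,

$$
\mathcal W_1(\bar\mu_t,\bar\nu_t)\le Me^{-\gamma t}\,\mathcal W_1(\bar\mu_0,\bar\nu_0)
$$

for any two solutions of (1.1) with finite first moment. Under the same condition, (1.3) satisfies uniform in time propagation of chaos of order $N^{-1/2}$.

We do not try to control the echoes from time zero. The force does not appear in the balance of the Boltzmann entropy, so the Fisher information in the velocity is at most $d$ on long-time average. Hence every solution reaches a time from which *all* forward averages of the Fisher information are bounded. From that time on, a phase mixing estimate at the level of one derivative can be closed. Entropy bounds on the time-integrated Fisher information were used for vortex systems in [8], and our mixing estimate is a form of velocity averaging [12].

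Our second main result determines the exact order of the threshold for uniqueness. For $\varepsilon\le c\gamma^{1/7}$ there is only one invariant measure and no other travelling wave. For $d\ge2$ and a fixed force profile that depends on the velocity, further invariant measures exist at every strength above $C\gamma^{1/7}$. The example is modelled on the acceleration of trapped particles along a wave front [17] and on the nonlinear growth of phase-space structures [6], both known in plasma physics.

**Notation.** We equip $\mathbb X$ with the distance $|x-x'|+|y-y'|$, and $\mathbb X^N$ with the average $\ell^1_N$ of the $N$ coordinate distances. The corresponding $L^1$ Wasserstein distances are $\mathcal W_1$ and $\mathcal W_{1,\ell^1_N}$. For $(k,\eta)\in\mathbb Z^d\times\mathbb R^d$ we set $\mathbf e_{k,\eta}(x,y)=e^{i(k\cdot x+\eta\cdot y)}$ and $\hat\mu(k,\eta)=\mu(\mathbf e_{k,\eta})$. The transform of $\bar\mu_t$ is written $\hat\mu_t$. The product of the uniform law and the standard Gaussian law is $\mu_\infty$. Constants $c,C>0$ depend only on $d$, and constants $K$ may also depend on $\gamma$ and $\tilde b$. They may change from line to line.

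**Outline of the paper.** Section 2 states the contraction and uniqueness results. Section 3 develops the two tools, Fisher information and phase mixing. Section 4 states propagation of chaos. The main theorems are proved in Section 5.

## 2 Contraction for nonlinear Langevin dynamics at low friction

### 2.1 Framework

Throughout, $0<\gamma\le10^{-4}$ and

$$
\tau=\gamma^{-1/3},\qquad \lambda=\frac1{96\tau}\ge2\gamma .
$$

**Assumption 1.** The function $\tilde b:\mathbb X\to\mathbb R^d$ is Lipschitz continuous, and there is a $\mathbb C^d$-valued measure $\beta$ on $(\mathbb Z^d\setminus\{0\})\times\mathbb R^d$ such that

$$
\tilde b(z,y)=\int e^{i(\zeta\cdot y-l\cdot z)}\beta(\mathrm dl\,\mathrm d\zeta),\qquad
\varepsilon:=\int(1+|\zeta|)\,|\beta|(\mathrm dl\,\mathrm d\zeta)<\infty .
$$

Since $\tilde b$ is bounded and Lipschitz continuous, the usual fixed point argument [22] shows that (1.1) is well posed for every initial law. The measure $\mu_\infty$ is invariant.

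**Example 1 (Forces depending on the position).** Let $\tilde b=\tilde b(z)$ be Lipschitz continuous with mean zero. Then $\varepsilon$ is the sum of the moduli of its Fourier coefficients, which is controlled by the $H^s$ norm for any $s>d/2$. For $d=1$, it is at most twice the Lipschitz constant. A mean $b_0\ne0$ can be removed by passing to $(\bar X_t-tb_0/\gamma,\ \bar Y_t-b_0/\gamma)$.

### 2.2 A global contraction result

**Theorem 2 (Spatial homogenisation for all initial laws).** *There are $c,C>0$, depending only on $d$, with the following property. Suppose that Assumption 1 holds and*

$$
\varepsilon\le c\,\gamma^{1/6}. \tag{2.1}
$$

*Set $t_*=C\gamma^{-1}\log(1/\gamma)$. Then every solution of (1.1) satisfies*

$$
m_t:=\sup_{k\ne0,\ \eta}|\hat\mu_t(k,\eta)|\le e^{-2\lambda(t-t_*)}\qquad\text{for all }t\ge0. \tag{2.2}
$$

*If $\bar\mu_0$ has a finite first moment, then also*

$$
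\mathcal W_1(\bar\mu_t,\mu_\infty)\le\gamma^{-C}e^{-\gamma t}\big(1+\mathcal W_1(\bar\mu_0,\mu_\infty)\big). \tag{2.3}
$$

*Proof.* See Section 5.1. ∎

**Theorem 3 (Global contraction).** *Suppose that Assumption 1 and (2.1) hold, with $c=c(d)$ sufficiently small. There is a finite $M=M(d,\gamma,\tilde b)$ such that any two solutions of (1.1) with finite first moment satisfy*

$$
\mathcal W_1(\bar\mu_t,\bar\nu_t)\le Me^{-\gamma t}\,\mathcal W_1(\bar\mu_0,\bar\nu_0)\qquad\text{for all }t\ge0 .
$$

*Proof.* See Section 5.2. ∎

**Remark 4.** The rate $\gamma$ is optimal, because the mean velocity of a spatially uniform solution decays exactly at this rate. Unlike in [21], our constants depend on the dimension. We have not tried to optimise $M$.

### 2.3 The threshold for uniqueness of the invariant measure

A *travelling wave* is a solution of (1.1) for which every $\bar\mu_t$ is a translate of $\bar\mu_0$ in $x$. This includes invariant measures.

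**Theorem 5 (The exponent $1/7$).**

*(i) There is $c=c(d)>0$ such that, under Assumption 1 with $\varepsilon\le c\gamma^{1/7}$, the only travelling wave is $\mu_\infty$.*

*(ii) Let $d\ge2$, $\kappa>0$ and*

$$
\tilde b(z,y)=\kappa\,\psi(y_1)\,(\cos z_2,\,-\sin z_2,\,0,\dots,0),\qquad
\psi(v)=\int_0^1(1-r)e^{r^2/2}\sin(rv)\,\mathrm dr. \tag{2.4}
$$

*This force satisfies Assumption 1 with $\varepsilon\le2\kappa$. There are $\gamma_1,C>0$ such that, for all $\gamma\le\gamma_1$ and all $\kappa\ge C\gamma^{1/7}$, equation (1.1) has an invariant probability measure whose position marginal is not uniform.*

*Proof.* See Section 5.3. ∎

**Remark 6.** For $d\ge2$, the largest size up to which global contraction holds throughout the class of Assumption 1 therefore lies between $c\gamma^{1/6}$ and $C\gamma^{1/7}$. We do not close this gap. The force (2.4) depends on the velocity, and we do not claim that either exponent is optimal for the forces of Example 1.

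**Remark 7 (Informal origin of the exponents).** Bounded Fisher information allows a bump of width $w$ and height $w^{1/2}$ in the velocity profile. The response to a force is governed by the slope $w^{-1/2}$. Noise removes widths below $\gamma^{1/3}$, so the response is at most $\gamma^{-1/6}$.

In a steady state the bump must also be maintained. It carries mass $w^{3/2}$ and is trapped by a force of size $w^2$. The power $w^{7/2}$ has to balance the dissipation $\gamma$. This gives $w=\gamma^{2/7}$ and the response $\gamma^{-1/7}$.

## 3 Fisher information and phase mixing

### 3.1 Fisher information in the velocity

For a probability measure $\mu$ on $\mathbb X$, define

$$
I(\mu)=\sup_\varphi\big\{2\mu(\nabla_y\cdot\varphi)-\mu(|\varphi|^2)\big\},
$$

where $\varphi:\mathbb X\to\mathbb R^d$ and $\nabla_y\varphi$ are bounded and continuous. The functional $I$ is convex and weakly lower semicontinuous. If $I(\mu)<\infty$, the Riesz representation theorem gives a *score* $S\in L^2(\mu;\mathbb R^d)$ with

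$$
\mu(\nabla_y\cdot\varphi)=-\mu(S\cdot\varphi),\qquad\mu(|S|^2)=I(\mu). \tag{3.1}
$$

We also use the concentration function

$$
Q_\mu(r)=\sup_{|e|=1,\ v\in\mathbb R}\mu\big(e\cdot y\in[v,v+r]\big).
$$

Take $\varphi=e\,g(e\cdot y)$ in (3.1), where $g'\ge\mathbf 1_{[v,v+r]}$ and $\|g\|_\infty$ is arbitrarily close to $r/2$. This yields

$$
Q_\mu(r)\le\tfrac r2\sqrt{I(\mu)}. \tag{3.2}
$$

By the *linear dynamics* we mean (1.1) with a prescribed force $F$, continuous in $(t,x)$ and uniformly Lipschitz in $x$.

**Lemma 8.** *Let $(\mu_t)$ be the laws of the linear dynamics with $|F|\le1$ and an arbitrary initial law. Then*

$$
\int_1^tI(\mu_s)\,\mathrm ds\le d\,t+C\gamma^{-1}\log(1/\gamma)\qquad\text{for all }t\ge1 .
$$

*Proof.* By convexity it suffices to treat a Dirac initial law. By lower semicontinuity and Fatou's lemma, we may then assume that $F$ is smooth and that the initial density is smooth and supported in $\{|y-y_0|\le1\}$ for some $y_0$. The solution $f_t$ of (1.2) is then a Schwartz function, locally uniformly in time.

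Let $\Psi(f)=(f+\delta)\log(f+\delta)-\delta\log\delta$. The field $(y,F_t(x))$ is divergence free, so

$$
\frac{\mathrm d}{\mathrm dt}\int\Psi(f_t)=-\gamma\int\frac{|\nabla_yf_t|^2}{f_t+\delta}+\gamma d\int\big(f_t\Psi'(f_t)-\Psi(f_t)\big).
$$

We have $f\Psi'(f)-\Psi(f)\le f$. Integrating from time $\gamma$ and letting $\delta\to0$ gives

$$
\gamma\int_\gamma^tI(\mu_s)\,\mathrm ds\le\gamma d\,t+\int f_\gamma\log f_\gamma-\int f_t\log f_t .
$$

Let $f^0_\gamma$ be the density at time $\gamma$ for $F=0$. By Girsanov's theorem, the relative entropy of $f_\gamma$ with respect to $f_\gamma^0$ is at most $1/4$. The Gaussian transition kernel gives $f^0_\gamma\le C\gamma^{-3d}$. Hence $\int f_\gamma\log f_\gamma\le C\log(1/\gamma)$.

Finally, $\mathbb E|Y_t-e^{-\gamma t}y_0|^2\le3(1+\gamma^{-2}+d)$. Since Gaussian laws maximise entropy for a given second moment, $-\int f_t\log f_t\le C\log(1/\gamma)$. ∎

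### 3.2 The free dynamics

Let $P_u$ be the semigroup for $F=0$. It satisfies $P_u\mathbf e_{k,\eta}=D_u\mathbf e_{k,\eta_u}$, where

$$
\theta_u=\frac{1-e^{-\gamma u}}\gamma,\qquad
\eta_u=\eta+\theta_u(k-\gamma\eta),\qquad
D_u=\exp\Big(-\gamma\int_0^u|\eta_r|^2\mathrm dr\Big).
$$

We have $\dot\eta_u=k-\gamma\eta_u$ and the product rule $D_{u+v}(k,\eta)=D_u(k,\eta)D_v(k,\eta_u)$. For every $k$,

$$
\gamma\int_0^\infty D_u|\eta_u|^2\mathrm du\le1,\qquad2\gamma\int_0^\infty D_u^2|\eta_u|^2\mathrm du\le1. \tag{3.3}
$$

For $k=0$,

$$
\int_0^\infty D_u|\eta_u|\,\mathrm du=\frac1\gamma\int_0^{|\eta|}e^{-(|\eta|^2-v^2)/2}\mathrm dv\le\frac1\gamma\min\Big(|\eta|,\frac2{|\eta|}\Big)\le\frac2\gamma. \tag{3.4}
$$

For $k\ne0$ there are two cases.

- **(A)** If $|k-\gamma\eta|\ge1/2$, then $\eta_u$ moves along a straight line with speed at least $1/4$ for $u\le\tau$.
- **(B)** If $|k-\gamma\eta|<1/2$, then $|k-\gamma\eta_u|<1/2$ for all $u$. Hence $|\eta_u|\ge1/(2\gamma)$ and $D_u\le e^{-u/(4\gamma)}$.

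**Lemma 9.** *Let $\Gamma(\eta)=e^{-|\eta|^2/4}+\tau^{-2}$. There is a universal constant $C_0$ such that, for all $k\ne0$ and all $\eta$,*

$$
D_u\le2e^{-4\lambda u},\qquad\int_0^\infty e^{3\lambda u}D_u|\eta_u|\,\Gamma(\eta_u)\,\mathrm du\le C_0. \tag{3.5}
$$

*Moreover, for Lipschitz functions $\phi$,*

$$
\mathrm{Lip}(P_u\phi)\le C\gamma^{-1}e^{-\gamma u}\,\mathrm{Lip}(\phi). \tag{3.6}
$$

*Proof.* Integrate $k=\dot\eta_u+\gamma\eta_u$ against $\sin(\pi u/\tau)$ on $[0,\tau]$. This gives

$$
2\tau/\pi\le(\gamma+\pi/\tau)\sqrt{\tau/2}\ \|\eta_\cdot\|_{L^2(0,\tau)} .
$$

Thus $\gamma\int_0^\tau|\eta_u|^2\mathrm du\ge1/24$ for every $\eta$, and the product rule gives the first bound in (3.5).

By that bound and the product rule, it suffices to prove the second one on $[0,\tau]$. By Cauchy–Schwarz and (3.3), $\int_0^\tau D_u|\eta_u|\,\mathrm du\le\sqrt{\tau/\gamma}=\tau^2$. The integral of $D_u|\eta_u|e^{-|\eta_u|^2/4}$ over $[0,\tau]$ is bounded in both cases (A) and (B).

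For (3.6) we may take $\phi$ smooth. Then

$$
\nabla_xP_u\phi=P_u\nabla_x\phi,\qquad\nabla_yP_u\phi=\theta_uP_u\nabla_x\phi+e^{-\gamma u}P_u\nabla_y\phi .
$$

Given the starting point and $Y_u$, the position $X_u$ is a wrapped Gaussian with some variance $\sigma_u^2$ per coordinate. For $|k|=1$ we have $e^{-\sigma_u^2/2}=\sup_\eta D_u(k,\eta)\le2e^{-4\lambda u}$. So this conditional law is within $Ce^{-4\lambda u}$ of the uniform law in total variation. Since $\nabla_x\phi$ has zero average in $x$, we get $\|P_u\nabla_x\phi\|_\infty\le Ce^{-4\lambda u}\mathrm{Lip}(\phi)$, and (3.6) follows. ∎

Fix $k\neq 0$ and $\eta$. For a function $g$ of $u$, set

$$
\|g\|_\ell=\|D_ug(u)\|_{L^2(0,\ell)}\quad(0<\ell<\tau),\qquad
\|g\|_\tau=\|e^{3\lambda u}D_ug(u)\|_{L^2(0,\infty)} .
$$

The next lemma is the phase mixing estimate. Its proof uses Gallagher's large sieve argument [10].

**Lemma 10.** *Let $k\ne0$ and $0<\ell\le\tau$. For every probability measure $\mu$ and every scalar or vector function $h\in L^2(\mu)$,*

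$$
\big\|\mu(h\,\mathbf e_{k,\eta_u})\big\|_\ell^2\le C\big(1+\ell\,Q_\mu(1/\ell)\big)\,\mu(|h|^2).
$$

*Proof.* We first bound the integral over $[0,\ell]$. In case (B), use $\int D_u^2\,\mathrm du\le2\gamma$.

In case (A), let $W=(k-\gamma\eta)\cdot y$ and $h_0=h\,\mathbf e_{k,\eta}$. Then $\mu(h\,\mathbf e_{k,\eta_u})=\mu(h_0e^{i\theta_uW})$. Define

$$
G(v)=\ell\,\mu\big(h_0\mathbf 1_{\{|W-v|\le1/(2\ell)\}}\big).
$$

The event in the indicator has probability at most $2Q_\mu(1/\ell)$. By Cauchy–Schwarz,

$$
\|G\|_{L^2(\mathbb R)}^2\le2\ell\,Q_\mu(1/\ell)\,\mu(|h|^2).
$$

The Fourier transform of $G$ at $\theta$ is $\mu(h_0e^{i\theta W})$ multiplied by $\frac{\sin(\theta/2\ell)}{\theta/2\ell}$, and this factor exceeds $1/2$ on $[0,\ell]$. Plancherel's theorem and $\dot\theta_u\ge1/2$ give the bound on $[0,\ell]$.

For $\ell=\tau$, apply this bound with $\eta$ replaced by $\eta_{n\tau}$, and sum over $n$ using $D_{n\tau}\le2e^{-4\lambda n\tau}$. ∎

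### 3.3 Duhamel's formula

For a solution of (1.1), write $I_t,S_t,Q_t$ for the quantities attached to $\bar\mu_t$. Set

$$
A_t=\int|\hat\mu_t(l,\zeta)|\,|\beta|(\mathrm dl\,\mathrm d\zeta),\qquad\text{so that}\qquad\|F_t\|_\infty\le A_t\le\varepsilon m_t\le\varepsilon .
$$

Itô's formula for $r\mapsto(P_{t-r}\mathbf e_{k,\eta})(\bar X_r,\bar Y_r)$ gives

$$
\hat\mu_t(k,\eta)=D_{t-s}\,\hat\mu_s(k,\eta_{t-s})+\int_s^tD_{t-r}\,\mathcal N_r(k,\eta_{t-r})\,\mathrm dr, \tag{3.7}
$$

where

$$
\mathcal N_r(k,\eta)=\bar\mu_r(i\eta\cdot F_r\,\mathbf e_{k,\eta})=i\eta\cdot\int\hat\mu_r(l,\zeta)\,\hat\mu_r(k-l,\eta)\,\beta(\mathrm dl\,\mathrm d\zeta). \tag{3.8}
$$

If $I_r<\infty$, then (3.1) removes the factor $\eta$:

$$
\mathcal N_r(k,\eta)=-\bar\mu_r(F_r\cdot S_r\,\mathbf e_{k,\eta}),\qquad
|\eta|\,|\hat\mu_r(k,\eta)|=|\bar\mu_r(S_r\mathbf e_{k,\eta})|. \tag{3.9}
$$

## 4 Uniform in time propagation of chaos

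Let $\mu^N_t$ be the law of the particle system (1.3). The initial particles need not be independent or exchangeable.

**Theorem 11 (Propagation of chaos).** *Suppose that Assumption 1 and (2.1) hold, with $c=c(d)$ sufficiently small. There is a finite $M=M(d,\gamma,\tilde b)$ such that, for all $N\ge1$, all $t\ge0$ and all initial laws $\bar\mu_0$ on $\mathbb X$ and $\mu_0^N$ on $\mathbb X^N$ with finite first moment,*

$$
\mathcal W_{1,\ell^1_N}(\bar\mu_t^{\otimes N},\mu^N_t)\le Me^{-\gamma t}\,\mathcal W_{1,\ell^1_N}(\bar\mu_0^{\otimes N},\mu^N_0)+MN^{-1/2}.
$$

*Proof.* See Section 5.2. ∎

**Remark 12.** This estimate implies the one in Theorem 3. It therefore fails in the setting of Theorem 5(ii).

## 5 Proofs

### 5.1 Proof of Theorem 2

**Lemma 13.** *Let $0<\ell\le\tau$, $s\le r$ and $k\ne0$. Suppose that $I_s\le4d$ and $\int_s^rA_v\,\mathrm dv\le1/\ell$. Then*

$$
\|\theta_u\,\hat\mu_s(k,\eta_u)\|_\ell\le C(1+|\eta|),\qquad\|\mathcal N_r(k,\eta_u)\|_\ell\le CA_r\sqrt{I_r}.
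$$

*Proof.* Since $\theta_uk=\eta_u-e^{-\gamma u}\eta$, we have $\theta_u\le|\eta_u|+|\eta|$. The first bound follows from (3.9), (3.2) and Lemma 10 with $h=S_s$ and $h=1$.

For the second bound, write $\bar Y_r=e^{-\gamma(r-s)}\bar Y_s+\xi+R$. Here $|R|\le1/\ell$, and $\xi$ is Gaussian with covariance $(1-e^{-2\gamma(r-s)})\mathrm{Id}$ and independent of $\bar Y_s$.

The projection of $e^{-\gamma(r-s)}\bar Y_s+\xi$ on any unit vector has density at most $C$. This follows from (3.2) if $\gamma(r-s)\le1$, and from the Gaussian summand otherwise. Hence $Q_r(1/\ell)\le C/\ell$. Now apply Lemma 10 with $h=F_r\cdot S_r$. ∎

*Proof of Theorem 2.* Assume $\varepsilon>0$. Condition (2.1) reads $\varepsilon\sqrt\tau\le c$. The constants $C$ below do not depend on $c\le1$.

*Step 1: Choice of the time origin.* By Lemma 8, the continuous function $t\mapsto\int_1^t(I_s-2d)\,\mathrm ds$ attains its maximum over $[1,\infty)$ at some $t_0\le C\gamma^{-1}\log(1/\gamma)$. We move the time origin to $t_0$. Then

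$$
\int_0^tI_s\,\mathrm ds\le2d\,t\qquad\text{for all }t\ge0. \tag{5.1}
$$

In particular, for every $\ell>0$ there is $s(\ell)\in[\ell/8,\ell/4]$ with $I_{s(\ell)}\le4d$.

*Step 2: Polynomial decay up to time $\tau$.* Set

$$
\varrho(\ell)=\varepsilon^{-1}\ell\,\|A\|_{L^2(\ell/2,\ell)} .
$$

This function is continuous and tends to $0$ as $\ell\to0$. We claim that $\varrho<L$ on $(0,\tau]$ for a suitable $L=L(d)$.

Otherwise, let $\ell\le\tau$ be the first point with $\varrho(\ell)=L$, and put $s=s(\ell)$. Summing over three dyadic intervals gives

$$
\|A\|_{L^2(\ell/8,\ell)}\le7L\varepsilon/\ell,\qquad\int_s^\ell A_r\,\mathrm dr\le7L\varepsilon\ell^{-1/2}\le\frac1{2\ell}, \tag{5.2}
$$

provided $14Lc\le1$. Thus Lemma 13 applies for all $r\in[s,\ell]$.

For $t\in[\ell/2,\ell]$ we have $\theta_{t-s}\ge\ell/8$. Take the $L^2(\ell/2,\ell)$ norm in $t$ in (3.7), use Minkowski's inequality, and integrate against $|\beta|$. This gives

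$$
\|A\|_{L^2(\ell/2,\ell)}\le\frac{C\varepsilon}\ell+C\varepsilon\int_s^\ell A_r\sqrt{I_r}\,\mathrm dr\le\frac{C\varepsilon}\ell\big(1+L\varepsilon\sqrt\ell\big),
$$

where the last step uses (5.1) and (5.2). Hence $L\le C(1+Lc)$, with $C$ independent of $L$. This is false for $L=4C$ and small $c$. The claim follows, and so (5.2) holds with $\ell=\tau$.

*Step 3: Exponential decay.* Put $s=s(\tau)$ and

$$
T^*=\sup\Big\{T:\int_s^TA_r\,\mathrm dr\le1/\tau\Big\},\qquad H(T)=\|e^{3\lambda t}A_t\|_{L^2(s,T)} .
$$

By Step 2, $T^*>\tau$ and $H(\tau)\le C\varepsilon/\tau$. For $t\ge\tau$ we have $\theta_{t-s}\ge\tau/4$. Repeating the estimate of Step 2 with the norm $\|\cdot\|_\tau$ yields, for finite $T\in[s,T^*]$,

$$
H(T)\le\frac{C_1\varepsilon}\tau+C_1\varepsilon\int_s^Te^{3\lambda r}A_r\sqrt{I_r}\,\mathrm dr,\qquad C_1=C_1(d).
$$

Divide $[s,T]$ into consecutive intervals, with right endpoints $T_1,\dots,T_n$, on each of which $C_1^2\varepsilon^2\int I\le1/4$. By (5.1) we can do so with

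$$
n\le1+8dC_1^2\varepsilon^2T\le1+\lambda T,
$$

if $c$ is small. Cauchy–Schwarz on each interval gives $H(T_j)\le C_1\varepsilon/\tau+\frac12\sum_{i\le j}H(T_i)$. By induction, $H(T_j)\le2^jC_1\varepsilon/\tau$. Therefore $H(T)\le C\varepsilon\tau^{-1}e^{\lambda T}$, and

$$
\|A\|_{L^2(\max(s,T-\tau),\,T)}\le C\varepsilon\tau^{-1}e^{-2\lambda T}. \tag{5.3}
$$

Summing over intervals of length $\tau$ gives $\int_s^{T^*}A_r\,\mathrm dr\le C\varepsilon\tau^{-1/2}\le Cc/\tau$. For small $c$ this forces $T^*=\infty$. So (5.3) holds for all $T\ge s$.

*Step 4: Conclusion.* Insert $|\mathcal N_r(k,\eta)|\le|\eta|A_r$ into (3.7). By (3.3), (3.5) and the product rule,

$$
\big\|D_u|\eta_u|\big\|_{L^2(n\tau,(n+1)\tau)}\le2\gamma^{-1/2}e^{-4\lambda n\tau}.
$$

Together with (5.3), this gives for $t\ge s$

$$
m_t\le2e^{-4\lambda(t-s)}+C\gamma^{-1/2}\varepsilon\tau^{-1}e^{-2\lambda t}\le Ce^{-2\lambda t},
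$$

since $\gamma^{-1/2}\tau^{-1}=\sqrt\tau$. Restoring the time origin and using $m_t\le1$ proves (2.2).

For a smooth Lipschitz function $\phi$, Itô's formula gives

$$
\bar\mu_t(\phi)=\bar\mu_s(P_{t-s}\phi)+\int_s^t\bar\mu_r(F_r\cdot\nabla_yP_{t-r}\phi)\,\mathrm dr. \tag{5.4}
$$

By (2.2), $\int_0^\infty e^{\gamma r}A_r\,\mathrm dr\le C\gamma^{-1}e^{\gamma t_*}\le\gamma^{-C}$. Now (5.4) with $s=0$, (3.6) and Kantorovich duality give (2.3). ∎

### 5.2 Proofs of Theorems 11 and 3

Let $\Phi_t\mu$ denote the solution of (1.1) with initial law $\mu$. Let $P^F_{s,t}$ be the transition kernel of the linear dynamics whose force $F$ comes from a solution of (1.1). The constants $K$ do not depend on $N$ or on any initial law.

**Lemma 14.** *Under the assumptions of Theorem 2,*

$$
\mathcal W_1(\Phi_t\mu,\Phi_t\nu)+\mathbf 1_{\{t\ge1\}}\|\Phi_t\mu-\Phi_t\nu\|_{\mathrm{TV}}\le Ke^{Kt}\,\mathcal W_1(\mu,\nu), \tag{5.5}
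$$

$$
\mathcal W_1(\delta_zP^F_{s,t},\delta_{z'}P^F_{s,t})\le Ke^{-\gamma(t-s)}|z-z'|. \tag{5.6}
$$

*Proof.* Synchronous coupling and Grönwall's inequality give the Wasserstein bound in (5.5). They also give (5.6) for $t\le s+1$.

For total variation we use a coupling by change of measure, as in [15]. Let $F,F'$ be the forces of two solutions. Let $h$ be the cubic path on $[s,s+1]$ for which $(h,\dot h)$ equals $z'-z$ at time $s$ and vanishes at time $s+1$. If $(X,Y)$ starts at $z$ and has force $F$, then $(X+h,Y+\dot h)$ starts at $z'$ and has force $F'$, up to an additional drift bounded by $K\Delta$, where

$$
\Delta=|z-z'|+\sup_{r\in[s,s+1]}\|F_r-F'_r\|_\infty .
$$

Girsanov's theorem and Pinsker's inequality give

$$
\|\delta_zP^F_{s,s+1}-\delta_{z'}P^{F'}_{s,s+1}\|_{\mathrm{TV}}\le K\Delta. \tag{5.7}
$$

The force is $\mathcal W_1$-Lipschitz in the law, so (5.7) with $s=t-1$ completes the proof of (5.5).

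For $r\ge s+1$, (5.7) shows that $\alpha_r=(\delta_z-\delta_{z'})P^F_{s,r}$ has total variation at most $K|z-z'|$. Formula (5.4) also holds for $\alpha_r$. Apply it from time $s+1$ and use (3.6). For $1$-Lipschitz $\phi$, we get

$$
|\alpha_t(\phi)|\le K|z-z'|\Big(e^{-\gamma(t-s)}+\int_{s+1}^te^{-\gamma(t-r)}\|F_r\|_\infty\,\mathrm dr\Big).
$$

Since $\|F_r\|_\infty\le Ke^{-2\lambda r}$ by Theorem 2, this proves (5.6). ∎

Let $\nu_t$ be the empirical measure of (1.3), and let $F^N_t$ be the force it generates. Set

$$
W_0=\mathcal W_{1,\ell^1_N}(\bar\mu_0^{\otimes N},\mu^N_0),\qquad w(t)=W_0e^{-\lambda t}+N^{-1/2}.
$$

**Lemma 15.** *Under the assumptions of Theorem 11, $\mathbb E\|F^N_t-F_t\|_\infty\le Kw(t)$ for all $t\ge0$.*

*Proof.* By Itô's formula, $\nu_t$ satisfies (3.7) and (3.8), with a nonlinear term that we call $\mathcal N^N$ and with an additional stochastic integral. By (3.3), the second moment of this integral is at most $1/N$.

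For random probability measures, define

$$
\mathsf d(\nu,\nu')=\sup_{k,\eta}\mathbb E|\hat\nu(k,\eta)-\hat\nu'(k,\eta)|,
$$

and let $\mathsf d_*$ be the same supremum over $k\ne0$. The expected supremum distance between the two forces is at most $\varepsilon\,\mathsf d_*$.

*Step 1: Bounded times.* Compare a solution of (1.1), possibly with a random initial law, with another such solution or with $\nu_t$. By (3.7), (3.8) and (3.3), their distance satisfies

$$
\mathsf d(t)\le\mathsf d(0)+N^{-1/2}+K\Big(\int_0^t\mathsf d(r)^2\mathrm dr\Big)^{1/2}.
$$

Grönwall's inequality gives

$$
\mathsf d(t)\le Ke^{Kt}\big(\mathsf d(0)+N^{-1/2}\big). \tag{5.8}
$$

Let $\tilde\nu_0$ be the empirical measure of a sample with law $\bar\mu_0^{\otimes N}$, optimally coupled to the initial particles. Then $\mathbb E\mathcal W_1(\nu_0,\tilde\nu_0)\le W_0$ and $\mathsf d(\tilde\nu_0,\bar\mu_0)\le N^{-1/2}$. Compare $\nu_t$, $\Phi_t\nu_0$, $\Phi_t\tilde\nu_0$ and $\bar\mu_t$ in this order, using (5.8), (5.5) and (5.8). We obtain

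$$
\mathbb E\|F^N_t-F_t\|_\infty+\mathbf 1_{\{t\ge1\}}\mathsf d(\nu_t,\bar\mu_t)\le Ke^{Kt}w(0). \tag{5.9}
$$

*Step 2: An envelope for the empirical measure.* For every solution of (1.1), (3.7) with $s=t-1/\gamma$ and (3.4) give

$$
|\hat\mu_t(0,\eta)|\le e^{-|\eta|^2/4}+2\gamma^{-1}\sup_{r\ge t-1/\gamma}A_r .
$$

By Theorem 2, there is thus $T=T(d,\gamma)\ge1$ such that $|\widehat{\Phi_T\mu}(k,\eta)|\le\Gamma(\eta)$ for *all* $\mu$, $k$ and $\eta$. Comparing $\nu_t$ with $\Phi_T\nu_{t-T}$ by (5.8), we get

$$
\mathbb E\big(|\hat\nu_t(k,\eta)|-\Gamma(\eta)\big)_+\le KN^{-1/2}\qquad\text{for }t\ge T. \tag{5.10}
$$

*Step 3: Large times.* Let $T_1\ge T$ and $\delta=e^{2\lambda t_*-\lambda T_1}$. By (2.2), $m_rw(0)\le\delta w(r)$ for $r\ge T_1$. Define the finite quantities

$$
U_*=\sup_{t\ge T_1}\frac{\mathsf d_*(\nu_t,\bar\mu_t)}{w(t)},\qquad U=\sup_{t\ge T_1}\frac{\mathsf d(\nu_t,\bar\mu_t)}{w(0)} .
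$$

Write the difference of the products in (3.8) as

$$
(\hat\nu_r-\hat\mu_r)(l,\zeta)\,\hat\nu_r(k-l,\eta)+\hat\mu_r(l,\zeta)\,(\hat\nu_r-\hat\mu_r)(k-l,\eta).
$$

Since $l\ne0$, (5.10) gives for $r\ge T_1$

$$
\mathbb E|\mathcal N^N_r(k,\eta)-\mathcal N_r(k,\eta)|\le\varepsilon|\eta|\big(\Gamma(\eta)U_*+K+\delta U\big)w(r).
$$

Insert this into (3.7) with $s=T_1$, and bound the initial term by (5.9). Take $c$ so small that $\varepsilon C_0\le1/2$. For $k\ne0$, use (3.5) together with $1\le\tau^2\Gamma$ and $w(r)\le e^{\lambda(t-r)}w(t)$. For $k=0$, use (3.4) and $\Gamma\le2$. With a constant $K_1$ that also depends on $T_1$, we find

$$
U_*\le K_1+\tfrac12U_*+\tau^2\delta U,\qquad U\le K_1+5\gamma^{-1}U_*+2\gamma^{-1}\delta U .
$$

Choose $T_1$ so large that $(10\tau^2+2)\gamma^{-1}\delta\le1/2$. Then $U+U_*\le K$. Together with (5.9) on $[0,T_1]$, this proves the lemma. ∎

*Proof of Theorem 11.* Write $\mathcal W=\mathcal W_{1,\ell^1_N}$ and $\mathbf P_{s,t}=(P^F_{s,t})^{\otimes N}$, so that $\bar\mu_t^{\otimes N}=\bar\mu_0^{\otimes N}\mathbf P_{0,t}$. Coupling the coordinates separately, (5.6) shows that $\mathbf P_{s,t}$ has Lipschitz constant at most $Ke^{-\gamma(t-s)}$ for $\mathcal W$.

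Put $t_j=\min(j,t)$. On $[t_j,t_{j+1}]$, couple (1.3) synchronously with $N$ copies of the linear dynamics started from the same configuration. By Grönwall's inequality and Lemma 15,

$$
\mathcal W(\mu^N_{t_{j+1}},\mu^N_{t_j}\mathbf P_{t_j,t_{j+1}})\le K\int_{t_j}^{t_{j+1}}\mathbb E\|F^N_r-F_r\|_\infty\,\mathrm dr\le Kw(j).
$$

Telescoping gives

$$
\mathcal W(\bar\mu_t^{\otimes N},\mu^N_t)\le Ke^{-\gamma t}W_0+K\sum_{0\le j<t}e^{-\gamma(t-j)}w(j).
$$

Since $\lambda\ge2\gamma$, the assertion follows. ∎

*Proof of Theorem 3.* Take $\mu^N_0=\bar\nu_0^{\otimes N}$ and apply Theorem 11 to both solutions. Since $\mathcal W_{1,\ell^1_N}(\mu^{\otimes N},\nu^{\otimes N})=\mathcal W_1(\mu,\nu)$, we obtain

$$
\mathcal W_1(\bar\mu_t,\bar\nu_t)\le Me^{-\gamma t}\,\mathcal W_1(\bar\mu_0,\bar\nu_0)+2MN^{-1/2}.
$$

Let $N\to\infty$. ∎

### 5.3 Proof of Theorem 5

*Proof of (i).* Let $\mu=\bar\mu_0$ for a travelling wave. The quantities $I=I_t$, $a=A_t$, $m=m_t$, $|\hat\mu_t|$ and $|\mathcal N_t|$, as well as the velocity marginal, do not depend on $t$. Lemma 8 gives $I\le d$. We shall prove

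$$
m\le C\gamma^{-1/7}a. \tag{5.11}
$$

Since $a\le\varepsilon m$, this forces $a=0$ when $c$ is small. The dynamics is then free, and $\mu=\mu_\infty$.

By (3.8), $|\mathcal N(0,\eta)|\le|\eta|am$. Letting $t-s\to\infty$ in (3.7) and using (3.4) gives

$$
\big|\hat\mu(0,\eta)-e^{-|\eta|^2/2}\big|\le\frac{am}\gamma\min\Big(|\eta|,\frac2{|\eta|}\Big). \tag{5.12}
$$

*Case 1: $a\tau^2\le c_1$, where $c_1$ is a small constant.* By (3.8) and (5.12),

$$
|\mathcal N(k,\eta)|\le a\big(|\eta|m+|\eta|e^{-|\eta|^2/2}+2am/\gamma\big).
$$

Now (3.7) and (3.5) give $m\le Ca+C(a\tau^2+a^2\tau^4)m$. We fix $c_1$ so small that this implies $m\le Ca$.

*Case 2: $a\tau^2>c_1$.* Put $\ell=(c_1/a)^{1/2}<\tau$. We compare the score $S$ of $\mu$ with a bounded approximation of the Gaussian score. For $0<\delta\le1$, let

$$
p(y)=\big(\delta^{-1}\sin(\delta y_j)\big)_{j\le d},\qquad J=\mu(|S+p|^2)=I-2\mu(\nabla\cdot p)+\mu(|p|^2).
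$$

Replacing $I$ by $d$ and the velocity marginal by the standard Gaussian law turns the last expression into $\mu_\infty(|y-p|^2)\le C\delta^4$. The error in the second replacement is controlled by (5.12). Thus

$$
J\le C\big(\delta^4+am\gamma^{-1}\delta^{-2}\big). \tag{5.13}
$$

We claim that, for $k\ne0$ and every continuous vector field $g=g(x)$,

$$
\int_0^\ell D_u\,|\mu(g\cdot S\,\mathbf e_{k,\eta_u})|\,\mathrm du\le C\|g\|_\infty\big(\sqrt{\ell J}+\delta^{-1}\big). \tag{5.14}
$$

Write $S=(S+p)-p$. The part $S+p$ gives the first term, by Cauchy–Schwarz, Lemma 10 and (3.2). For $h=g\cdot p$, integration by parts yields

$$
|\eta_u|\,|\mu(h\,\mathbf e_{k,\eta_u})|=|\mu((hS+\nabla_yh)\,\mathbf e_{k,\eta_u})|.
$$

Lemma 10 therefore gives $\|(1+|\eta_u|)\mu(h\,\mathbf e_{k,\eta_u})\|_\ell\le C\|g\|_\infty/\delta$. In both cases (A) and (B), $\int_0^\tau(1+|\eta_u|)^{-2}\mathrm du\le C$. Cauchy–Schwarz now gives the second term of (5.14).

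Again by (A) and (B), the set of $u\in[0,\ell]$ with $|\eta_u|\ge\ell/16$ has measure at least $\ell/2$. Take moduli in (3.7) and average over $u=t-s$ in this set. By (3.9), we can bound the free term using (5.14) with constant $g$, and the integral term using (5.14) with $g=F_0$. We obtain

$$
m\le C(\ell^{-2}+a)\big(\sqrt{\ell J}+\delta^{-1}\big)\le C\big(a^{3/4}\sqrt J+a/\delta\big). \tag{5.15}
$$

If $a\ge\gamma^{4/7}$, take $\delta=1$. Then $J\le4d$, and (5.15) gives (5.11).

If $a<\gamma^{4/7}$, insert (5.13) into (5.15) and absorb the factor $\sqrt m$ by Young's inequality:

$$
m/a\le C\big(a^{-1/4}\delta^2+a^{3/2}\gamma^{-1}\delta^{-2}+\delta^{-1}\big).
$$

Choose $\delta^2=a\gamma^{-4/7}$. The first two terms in the bracket are at most $\gamma^{-1/7}$. Since $a>c_1\gamma^{2/3}$, the third is at most $C\gamma^{-1/21}$. This proves (5.11). ∎

*Proof of (ii).* The bound $\varepsilon\le2\kappa$ follows from $(1-r^2)e^{r^2/2}\le1$. Additional coordinates can be put in their free equilibrium, so we assume $d=2$.

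*Step 1: A self-consistency equation.* For $a>0$, consider the linear dynamics with force $a(\cos x_2,-\sin x_2)$. We construct a stationary solution.

Let $(X_2,Y_2)$ be the stationary Langevin pendulum, whose law is proportional to $e^{a\cos x_2-y_2^2/2}$. Let $\xi$ be an independent stationary Ornstein–Uhlenbeck process with rate $\gamma$ and variance one. Set

$$
Y_1=\xi+Z,\qquad Z(t)=a\int_{-\infty}^te^{-\gamma(t-s)}\cos X_2(s)\,\mathrm ds .
$$

Finally, take $X_1(0)$ uniform and independent of everything else. Let $\pi_a$ be the resulting invariant law. Its position marginal is not uniform.

The symmetry $(X_2,Y_2)\mapsto(-X_2,-Y_2)$ gives $\mathbb E[\psi(Y_1)\sin X_2]=0$. Hence the force that $\pi_a$ generates through (2.4) is

$$
\kappa q(a)(\cos x_2,-\sin x_2),\qquad q(a)=\mathbb E[\psi(Y_1)\cos X_2].
$$

So $\pi_a$ is invariant for (1.1) whenever $\kappa q(a)=a$.

Averaging over $\xi$ turns $\psi$ into $\tilde\psi(z)=(z-\sin z)/z^2$. The process $Z$ is bounded and stationary, and $\dot Z=a\cos X_2-\gamma Z$. Thus $\mathbb E[\tilde\psi(Z)\dot Z]=0$, which means

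$$
a\,q(a)=\gamma\,\mathbb E\Big[1-\frac{\sin Z}Z\Big]. \tag{5.16}
$$

In Steps 2 and 3 we show that, for $a_*=\gamma^{4/7}$ and small $\gamma$, the expectation in (5.16) is at least a constant $c_2>0$.

This suffices. If $\kappa\ge c_2^{-1}\gamma^{1/7}$, then $\kappa q(a_*)\ge a_*$. The function $q$ is bounded. It is also continuous, because the stationary pendulum depends continuously in law on $a$ and the weight defining $Z$ is integrable. The intermediate value theorem gives $a\ge a_*$ with $\kappa q(a)=a$.

*Step 2: If $Z$ is small, the score is nearly Gaussian.* Suppose the lower bound fails. Then along some sequence $\gamma\to0$, with $a=\gamma^{4/7}$, we have $Z\to0$ in probability.

Let $(S_1,S_2)$ be the score of $\pi_a$. Lemma 8 gives $\mathbb ES_1^2+\mathbb ES_2^2\le2$. Since $Y_1$ converges in law to a standard Gaussian, test functions of $y_1$ alone give $\liminf\mathbb ES_1^2\ge1$. The variable $Y_2$ is exactly standard Gaussian. Therefore $\omega=S_2+Y_2$ satisfies

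$$
\mathbb E\omega^2=\mathbb ES_2^2-1\to0,\qquad\mathbb E[\partial_{y_2}h-Y_2h]=-\mathbb E[\omega h] \tag{5.17}
$$

for all scalar test functions $h$ as in (3.1).

*Step 3: Trapped particles give a contradiction.* Fix a nonnegative $\chi\in C_c^\infty((-2,-1/2))$ with $\chi(-1)>0$. Fix $\phi\in C_c^\infty(\mathbb R)$ with $\mathbb E\phi'(\xi)=1$. Set

$$
G(x_2,y_2)=\chi\Big(\frac{y_2^2}{2a}-\cos x_2\Big),\qquad v=a^{-1/2}G\cos x_2 .
$$

On the support of $G$ we have $|y_2|\le\sqrt a$ and $\cos x_2\ge1/2$. Rescaling $y_2$ by $\sqrt a$ shows that

$$
\mathbb Ev\ge c,\qquad\sup_{x_2}\int|v|\,\mathrm dy_2\le C,\qquad\mathbb EG\le C\sqrt a,\qquad\mathbb E|\partial_{y_2}G|^2\le Ca^{-1/2}.
$$

The Hamiltonian flow of the pendulum preserves $G$. Stationarity, tested with $G\phi(y_1)$, and (5.17) therefore give

$$
a^{3/2}\,\mathbb E[v\phi'(Y_1)]=-\gamma\,\mathbb E\big[G\,(\phi''(Y_1)-Y_1\phi'(Y_1))\big]+\gamma\,\mathbb E\big[\omega\,\phi(Y_1)\,\partial_{y_2}G\big].
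$$

Since $\gamma=a^{7/4}$,

$$
|\mathbb E[v\phi'(Y_1)]|\le Ca^{3/4}+C(\mathbb E\omega^2)^{1/2}\to0. \tag{5.18}
$$

We now compute the same expectation in a second way. Let $\bar v(x_2)$ be the Gaussian average of $v$ over $y_2$, and put

$$
h(x_2,y_2)=e^{y_2^2/2}\int_{-\infty}^{y_2}\big(v(x_2,r)-\bar v(x_2)\big)e^{-r^2/2}\,\mathrm dr .
$$

Then $\partial_{y_2}h-y_2h=v-\bar v$. The function $v$ is supported in $|y_2|\le1$ and has bounded integral in $y_2$. Hence $\bar v$, $h$ and $y_2h$ are bounded uniformly in $a\le1$.

With $g=\phi'-1$, (5.17) applied to $h\,g(y_1)$ gives

$$
\mathbb E[v\,g(Y_1)]=\mathbb E[\bar v(X_2)\,g(\xi+Z)]-\mathbb E[\omega\,h\,g(Y_1)].
$$

The last term tends to zero by (5.17). The first term on the right also tends to zero, because $Z\to0$ in probability, $\xi$ is independent of $X_2$, and $\mathbb Eg(\xi)=0$. Thus

$$
\mathbb E[v\phi'(Y_1)]=\mathbb Ev+o(1)\ge c+o(1),
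$$

which contradicts (5.18). ∎
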